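\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\mathrm{data}}

\title{A Short Proof of Stability for Networked\\ Self-Consuming Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models that are retrained on one another's outputs form a dynamical system on a directed graph. Wei, Zhang and Zhang proved that a fixed point of this system is locally asymptotically stable when an explicit comparison matrix $\D$ has spectral radius below one, with rate at most $\rho(\J)\le\rho(\D)$, where $\J$ is the Jacobian of the retraining map. This paper gives a one-page proof of their theorem, including the existence of the map and of its Jacobian. We write down the linear update first and trap the true update next to it by checking one sign on a sphere. The proof needs no implicit function theorem, adapted norm or fixed-point theorem. Beyond elementary calculus and linear algebra, it uses only the spectral radius formula.
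\end{abstract}

\section{Introduction}

A generative model whose training set contains the output of earlier models is called \emph{self-consuming}. Repeated training of this kind can degrade a model~\citep{shumailov,mad}. For a single model, Bertrand et al.~\citep{bertrand} showed that a good initial fit and a large enough share of real data make the loop locally stable. Wei, Zhang and Zhang~\citep{wei} extended this to \textbf{networks} of models with different architectures and different real data. Their main result~\citep[Thm.~3.7]{wei} certifies the stability of $K$ interacting models through one nonnegative $K\times K$ matrix.

However, their proof, which is the only one we know, establishes more than the theorem needs. It constructs a $C^1$ retraining map with the implicit function theorem, passes to a norm in which that map contracts the distance between any two nearby states, and applies Banach's theorem. But the fixed point is given, and stability concerns only the distance to that one point.

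In this paper, we estimate only that distance. This requires a first-order expansion of the retraining map at a single point, which can be read directly from the training objective. The devices we use are classical, and Appx.~\ref{app:related} credits them. Our contributions are the following.

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textbf{A short proof of the stability theorem.} We obtain every conclusion of~\citep[Thm.~3.7]{wei}, with the same constants and for every graph, without using any lemma of that paper (Sec.~\ref{sec:stability}; proof in Appx.~\ref{app:stability}).
\item \textbf{The scope of the update rule.} The theorem is about local maximizers. We show that it transfers to global maximizers exactly when that rule is continuous at the fixed point, and that this can fail (Sec.~\ref{sec:convergence}).
\end{itemize}
For completeness, we also derive the other theorem of~\citep{wei}, on diversity, in a few lines (Sec.~\ref{sec:diversity}).

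\section{Problem Formulation}

We use the setting of~\citep{wei}. Model $i\in\{1,\dots,K\}$ has a parameter $\theta_i$ in a subset of $\R^{d_i}$, an output density $p_{\theta_i}$, and a real-data distribution $p_i^{\data}$. All these distributions live on one space $\mathcal X$, but the parametric family may depend on $i$. The state of the network is $\Theta=(\theta_1,\dots,\theta_K)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius.

\textbf{Data flow.} Model $i$ gives its synthetic data total weight $\lambda_i\ge0$, and draws a fraction $w_{ij}\ge0$ of it from model $j$. Thus each row of $\W=[w_{ij}]$ sums to one. We call $j$ a \emph{parent} of $i$ if $w_{ij}>0$.

\textbf{Iterative training loop.} In state $\Theta$, the training objective of model $i$ is
\begin{equation}\label{eq:objective}
H_i(\theta;\Theta):=\E_{x\sim p_i^{\data}}[\log p_\theta(x)]
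+\lambda_i\sum_{j=1}^K w_{ij}\,\E_{x\sim p_{\theta_j}}[\log p_\theta(x)].
\end{equation}
Let $\G_i(\Theta)$ be the local maximizer of $H_i(\cdot\,;\Theta)$ nearest to $\theta_i$, wherever this is well defined. The network evolves by $\Theta^{t+1}=\G(\Theta^t)$, where $\G=(\G_1,\dots,\G_K)$. This is the rule of~\citep{bertrand} and the one analyzed in the proofs of~\citep[Appx.~D]{wei}. The main text of~\citep{wei} writes a global $\arg\max$; Sec.~\ref{sec:convergence} covers that reading too.

\textbf{Objectives.} Near a fixed point, we must show that $\G$ is well defined, identify its Jacobian at that point, and bound the rate at which the iterates converge.

\section{Convergence \& Stability Analysis}\label{sec:stability}

\subsection{Fixed Point and Technical Assumptions}

\begin{definition}[Fixed point and stability]
A state $\bar\Theta$ with $\G(\bar\Theta)=\bar\Theta$ is a \emph{fixed point}. It is \emph{locally asymptotically stable} if, for each neighborhood of $\bar\Theta$, all orbits that start close enough to $\bar\Theta$ stay in that neighborhood and converge to $\bar\Theta$.
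\end{definition}

Let $\bar\Theta$ be a fixed point, and let $U_i\subseteq\R^{d_i}$ be an open neighborhood of $\bar\theta_i$ contained in the parameter space. The two stated assumptions of~\citep{wei}, imposed for every $i$, are as follows.

\begin{assumption}[Local strong concavity]\label{asp:concave}
On $U_i$, the function $\theta\mapsto\E_{p_i^{\data}}[\log p_\theta]$ is $C^2$ with Hessian $\preceq-\alpha_iI$, where $\alpha_i>0$.
\end{assumption}

\begin{assumption}[Hessian stability]\label{asp:hessian}
With $d_W$ the $1$-Wasserstein distance, some $L_i\ge0$ satisfies
$\|\E_q\nabla_\theta^2\log p_\theta-\E_{q'}\nabla_\theta^2\log p_\theta\|_2\le L_i\,d_W(q,q')$
for all $\theta\in U_i$ and all distributions $q,q'$ on $\mathcal X$.
\end{assumption}

\textbf{Smoothness convention.} We take $\nabla_\theta H_i(\theta;\Theta)$ to be $C^1$ near $(\bar\theta_i,\bar\Theta)$, and we differentiate the expectations in~\eqref{eq:objective} under the integral sign. Both conventions are implicit in~\citep[Prop.~D.4]{wei}. The first is the hypothesis of the implicit function theorem applied there, and the second produces the matrices $B_{ij}$ below.

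\begin{definition}[Comparison matrix]
For each parent $j$ of $i$, put
$B_{ij}:=\E_{x\sim p_{\bar\theta_j}}\big[\nabla_{\theta_i}\log p_{\bar\theta_i}(x)\,\nabla_{\theta_j}\log p_{\bar\theta_j}(x)^\top\big]$,
and put $B_{ij}:=0$ for all other $j$. Define
\[
\varepsilon_i:=\max_{j:\,w_{ij}>0}d_W(p_{\bar\theta_j},p_i^{\data}),\qquad
M_i:=\max_j\|B_{ij}\|_2,\qquad
m_i:=\alpha_i+\lambda_i(\alpha_i-L_i\varepsilon_i).
\]
When all $m_i>0$, the \emph{comparison matrix} $\D$ has entries $D_{ij}:=\beta_iw_{ij}\ge0$, where $\beta_i:=\lambda_iM_i/m_i$.
\end{definition}

\subsection{Convergence of the network}\label{sec:convergence}

\begin{theorem}[Local asymptotic stability; Thm.~3.7 of~\citep{wei}]\label{thm:stability}
Assume that $\alpha_i>L_i\varepsilon_i$ for every $i$ and that $\rho(\D)<1$. Then $\G$ is well defined near $\bar\Theta$ and differentiable at $\bar\Theta$, with Jacobian $\J$, and $\bar\Theta$ is locally asymptotically stable. All orbits starting in some neighborhood $\mathcal U$ of $\bar\Theta$ satisfy
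\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\|\Theta^t-\bar\Theta\|^{1/t}\le\rho(\J)\le\rho(\D).
\end{equation}
\end{theorem}

Appx.~\ref{app:stability} contains the proof. Its main step is geometric. Take a small sphere around the linear prediction of the next parameter. On that sphere the gradient of the objective points inward, so a maximizer lies inside. This one observation shows that the update exists, stays near the fixed point, and has the predicted derivative.

\textbf{Comparison with the original proof.} Both proofs use the curvature bound $m_i$ and the spectral radius formula. The remaining work is as follows.

\begin{center}\small
\begin{tabular}{p{0.2\linewidth}p{0.42\linewidth}p{0.26\linewidth}}
\toprule
Task & Proof in~\citep{wei} & This paper\\
\midrule
Existence and derivative of $\G$ & Two preparatory lemmas and the implicit function theorem & One sign check, Eq.~\eqref{eq:inward}\\[2pt]
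$\rho(\J)\le\rho(\D)$ & Induction on the blocks of $\J^n$, then Frobenius norms and dimension constants & $\|\J^n\|_2\le\|\D^n\|_2$ directly\\[2pt]
Convergence & Adapted norm, continuity of $\nabla\G$, mean value inequality, Banach's theorem, equivalence of norms & Chain rule, Eq.~\eqref{eq:iterate}\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Global maximizers.} Suppose instead that each model selects a global maximizer of~\eqref{eq:objective}, and that this rule fixes $\bar\Theta$. Our proof shows that, for $\Theta$ near $\bar\Theta$, the only local maximizer in a fixed ball around $\bar\theta_i$ is $\G_i(\Theta)$. So if the global rule is continuous at $\bar\Theta$, it agrees with $\G$ nearby and Thm.~\ref{thm:stability} applies to it unchanged. If it is not continuous there, it has no Jacobian and $\bar\Theta$ is not stable under it. Hence we cover the global rule in every case where the conclusion can hold. Appx.~\ref{app:example} shows that the discontinuous case does occur.

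\section{Diversity Analysis}\label{sec:diversity}

Let $\phi$ be a feature map from $\mathcal X$ to a Euclidean space, integrable under the distributions below. Put $\bar f_i:=\E_{p_{\bar\theta_i}}\phi$ and $f_i^{\data}:=\E_{p_i^{\data}}\phi$. Let $\mathcal D_{\mathrm{out}}$ and $\mathcal D_{\data}$ be the empirical variances of these two families over $i$, that is, their mean squared distances from their averages. The gap between the output of model $i$ and its training mixture is
\[
\bar r_i:=\bar f_i-\frac{f_i^{\data}+\lambda_i\sum_jw_{ij}\bar f_j}{1+\lambda_i}.
\]

\begin{theorem}[Output diversity; Thm.~4.5 of~\citep{wei}]\label{thm:diversity}
Let $\Lambda:=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$. The matrix $\mathbf Q:=I+\Lambda(I-\W)$ is invertible, and
\[
\mathcal D_{\mathrm{out}}\le2\|\mathbf Q^{-1}\|_2^2\Big[\mathcal D_{\data}+\frac1K\sum_i(1+\lambda_i)^2\|\bar r_i\|^2\Big].
\]
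\end{theorem}

The proof in Appx.~\ref{app:diversity} is the argument of~\citep{wei}, shortened by centering the features at the outset. It is independent of Thm.~\ref{thm:stability}.

\section{Conclusion}

The stability theorem for networked retraining rests on two facts at the fixed point: the update is linear to first order, and the blocks of that linear map are bounded by the entries of $\D$. Both follow directly from the curvature of the training objective, and together they give the convergence rate in the Euclidean norm.

\appendix

\section{Limitations}

The theorems are those of~\citep{wei} and keep their scope: a fixed point is assumed to exist, training is exact, and stability is local. The original argument also shows that $\G$ is $C^1$ on a neighborhood of $\bar\Theta$. That fact is not part of the theorem, and we neither prove nor use it.

\section{Related Work}\label{app:related}

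\subsection{Self-Consuming Loops}

Bertrand et al.~\citep{bertrand} introduced the single-model versions of Assumptions~\ref{asp:concave} and~\ref{asp:hessian} and proved stability by bounding the Jacobian. The network model, the matrix $\D$, and the estimate in Step~1 below are due to Wei, Zhang and Zhang~\citep{wei}. Retraining is a form of best-response dynamics, for which spectral convergence conditions are also known in network games~\citep{parise}.

\subsection{Classical Tools}

Trapping a likelihood maximizer by a check on the boundary of a small region goes back at least to Cram\'er's consistency proof~\citep{cramer}. Hjort and Pollard~\citep[Lemma~2]{hjort} center the region at the optimizer of an approximating function, and so obtain consistency and a linear expansion together. Step~2 is a deterministic, gradient form of their idea.

Comparing a block matrix with the matrix of its block norms, as in Step~3, goes back to Ostrowski~\citep{ostrowski}; see also~\citep{hou}. Step~4 proves Ostrowski's attraction theorem~\citep[Sec.~10.1]{ortega} by the standard device of passing to an iterate. Kitchen~\citep{kitchen} extends that theorem to Banach spaces, and Hefti~\citep{hefti} discusses how attraction differs from local contraction.

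One could deduce Thm.~\ref{thm:stability} from Step~1 by quoting the implicit function theorem and the two theorems of Ostrowski, but those citations would contain most of the work. We invoke none of them.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

We use the spectral radius formula: $\rho(X)=\lim_{n\to\infty}\|X^n\|_2^{1/n}$ for every square matrix $X$~\citep[Cor.~5.6.14]{horn}.

\begin{proof}
Translate the parameters so that $\bar\Theta=0$. Write $u=(u_1,\dots,u_K)$ for the current state and $v$ for the variable optimized in $H_i(v;u)$.

\medskip\noindent\emph{Step 1: The linear update.}
Let $A_i:=-\nabla_v^2H_i(0;0)$. By Assumptions~\ref{asp:concave} and~\ref{asp:hessian}, the negative Hessian of the real-data expectation in~\eqref{eq:objective} is $\succeq\alpha_iI$, and that of each parent's expectation is $\succeq(\alpha_i-L_i\varepsilon_i)I$. Since $\sum_jw_{ij}=1$, we get $A_i\succeq m_iI\succ0$. Since $\nabla p=p\,\nabla\log p$, the derivative of $\nabla_vH_i$ with respect to $u_j$ at $(0;0)$ is $\lambda_iw_{ij}B_{ij}$. \emph{Define} $\J$ by its blocks:
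\begin{equation}\label{eq:blocks}
J_{ij}:=\lambda_iw_{ij}A_i^{-1}B_{ij},\qquad\text{so that}\qquad
\|J_{ij}\|_2\le\lambda_iw_{ij}M_i/m_i=D_{ij}.
\end{equation}
As $0$ is a local maximizer of $H_i(\cdot\,;0)$, the gradient vanishes at $(0;0)$. Its first-order expansion is therefore
\begin{equation}\label{eq:gradient}
\nabla_vH_i(v;u)=-A_i\big(v-(\J u)_i\big)+o(\|u\|+\|v\|).
\end{equation}

\medskip\noindent\emph{Step 2: Trapping the true update.}
Fix $\eta>0$. For all small enough $u\ne0$ and all $h\in\R^{d_i}$ with $\|h\|=\eta\|u\|$, Eq.~\eqref{eq:gradient} gives
\begin{equation}\label{eq:inward}
h^\top\nabla_vH_i\big((\J u)_i+h;\,u\big)\le-m_i\eta^2\|u\|^2+o(\|u\|^2)<0.
\end{equation}
So the maximum of $H_i(\cdot\,;u)$ over the closed ball with center $(\J u)_i$ and radius $\eta\|u\|$ is attained at an interior point $v^*$, which is a local maximizer. By continuity of the Hessian, $H_i(\cdot\,;u)$ is strictly concave on a fixed open ball around $0$ for all small $u$, so that ball contains no other local maximizer. Both $v^*$ and $u_i$ are $O(\|u\|)$, so for small $u$ the local maximizer nearest to $u_i$ is $v^*$. Thus $\G_i(u)=v^*$ is well defined and lies within $\eta\|u\|$ of $(\J u)_i$. As $\eta$ was arbitrary,
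\[
\G(u)=\J u+o(\|u\|),
\]
which says that $\J$ is the Jacobian of $\G$ at $0$.

\medskip\noindent\emph{Step 3: Comparison.}
Put $[u]:=(\|u_1\|,\dots,\|u_K\|)^\top$, a vector with the same norm as $u$. By~\eqref{eq:blocks}, $[\J u]\le\D[u]$ entrywise. Since $\D\ge0$, iterating gives $[\J^nu]\le\D^n[u]$. Hence $\|\J^n\|_2\le\|\D^n\|_2$, and the spectral radius formula gives $\rho(\J)\le\rho(\D)<1$.

\medskip\noindent\emph{Step 4: Convergence.}
Let $\rho(\J)<r<1$, and choose $N\ge1$ with $\|\J^N\|_2<r^N$. By the chain rule, each iterate $\G^k$ is defined near $0$ and satisfies $\G^k(u)=\J^ku+o(\|u\|)$. So there are a constant $C_r$ and a ball $\mathcal U_r$ centered at $0$ on which
\begin{equation}\label{eq:iterate}
\|\G^N(u)\|\le r^N\|u\|,\qquad
\|\G^k(u)\|\le C_r\,r^k\|u\|\quad(0\le k<N).
\end{equation}
In particular, $\G^N$ maps $\mathcal U_r$ into itself. Writing $t=qN+k$ with $0\le k<N$, we obtain $\|\G^t(u)\|\le C_r\,r^t\|u\|$ for all $u\in\mathcal U_r$ and $t\ge0$. This proves local asymptotic stability.

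Finally, let $\mathcal U$ be any one of these balls. An orbit starting in $\mathcal U$ tends to $0$, so it enters every $\mathcal U_r$. It therefore satisfies $\limsup_t\|\G^t(u)\|^{1/t}\le r$ for every $r\in(\rho(\J),1)$, which gives~\eqref{eq:rate}.
\end{proof}

\subsection{Example: A Global Maximizer Can Jump}\label{app:example}

Take two models on $\R^2$ with parameters $a,b\in\R$ and output distributions $\mathcal N((a,|a|),I)$ and $\mathcal N((b,2),I)$. Give both the real data $\mathcal N((0,2),I)$, and set $\lambda_1=\lambda_2=w_{12}=w_{22}=1$. In state $(a,b)$, the objective of either model is $-\|c-(b/2,2)\|^2$ plus a constant, where $c$ is its new mean.

Model 2 therefore moves to $b/2$. For $|b|<4$, model 1 has the two local maximizers $\pm1+b/4$, with values $-(2\mp b/2)^2/2$. They tie at $b=0$. So $(1,0)$ is a fixed point of the global rule when ties are broken toward the previous parameter, as in~\citep{wei}.

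Near $(1,0)$ both families are smooth, and their log-likelihood Hessians do not depend on $x$. We have $\alpha_1=2$, $\alpha_2=1$, $L_1=L_2=0$ and $M_1=M_2=1$. Hence
\[
\D=\begin{pmatrix}0&1/4\\0&1/2\end{pmatrix},\qquad\rho(\D)=\tfrac12,
\]
and all hypotheses of Thm.~\ref{thm:stability} hold. Yet for $-4<b<0$ the global maximizer of model 1 is $-1+b/4$. Under the global rule, the orbit from $(1,b)$ thus converges to $(-1,0)$, however small $|b|$ is. Under the local rule it converges to $(1,0)$.

\subsection{Proof of Theorem~\ref{thm:diversity}}\label{app:diversity}

\begin{proof}
If $\mathbf Qz=0$, a coordinate of largest modulus satisfies $(1+\lambda_i)|z_i|\le\lambda_i|z_i|$, so $z=0$. Thus $\mathbf Q$ is invertible.

Subtracting a constant from $\phi$ changes neither variance and no $\bar r_i$, so we may assume $\sum_if_i^{\data}=0$. Let $\bar F$, $F_{\data}$ and $\bar R$ have rows $\bar f_i$, $f_i^{\data}$ and $\bar r_i$. The definition of $\bar r_i$ reads $\mathbf Q\bar F=F_{\data}+(I+\Lambda)\bar R$. A variance is at most the second moment, so in the Frobenius norm
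\[
K\mathcal D_{\mathrm{out}}\le\|\bar F\|_F^2
\le2\|\mathbf Q^{-1}\|_2^2\big(\|F_{\data}\|_F^2+\|(I+\Lambda)\bar R\|_F^2\big).
\]
Since $\|F_{\data}\|_F^2=K\mathcal D_{\data}$, dividing by $K$ gives the claim.
\end{proof}

\end{document}
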